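# Exact Hypotheses for the Noise Characterization of Prespecified Convergence Rates in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine when the convergence rate of a stochastic approximation algorithm is characterized by the Kushner–Clark condition on its rescaled noise. Consider $x_{n+1}=x_n-a_n(A_nx_n-b_n)+a_ne_n$, with $a_n\to0$ and $\sum a_n=\infty$, on a Hilbert space or a Banach space of finite cotype. Suppose the $A_n$ average, in operator norm, to an operator $A$ with $\lambda=\inf\operatorname{Re}\sigma(A)>0$. Let $w_n=e_n+b_n-A_nx^*$, and let $\rho_n>0$ decrease to zero. We prove that the statement "$x_n-x^*=o(\rho_n)$ if and only if $\{w_n/\rho_n\}$ satisfies the Kushner–Clark condition" is valid for all initial points and noise sequences exactly when two conditions hold: $\{a_nA_n\}$ has bounded semivariation on windows of unit time, and the Bohl exponent of $\{1/\rho_n\}$ is less than $\lambda$. This corrects a theorem of Chong, Wang, and Kulkarni and replaces five of its assumptions by two necessary ones. The characterization fails in every Banach space without finite cotype. For convergent iterates, and assuming bounded semivariation, we obtain the same threshold for nonlinear algorithms with a stable positively homogeneous first-order part, which need not be linear. At a stable zero with a homogeneous leading term of higher order, we give a different noise condition and identify exactly the rates that it characterizes among convergent iterates.**

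***Index Terms*—Bohl exponent, convergence rate, cotype, necessary and sufficient conditions, noise sequences, semivariation, stochastic approximation.**

## I. Introduction

Let $X\ne\{0\}$ be a real Banach space. We study the algorithm

$$x_{n+1}=x_n-a_nF_n(x_n)+a_ne_n \tag{1}$$

for locating a point $x^*\in X$. Here $a_n>0$ is the step size, $F_n\colon X\to X$ approximates a function vanishing at $x^*$, and $e_n$ is an additive disturbance. The total noise at the target is $w_n=e_n-F_n(x^*)$. The principal case is the linear algorithm

$$x_{n+1}=x_n-a_n(A_nx_n-b_n)+a_ne_n, \tag{2}$$

for which $w_n=e_n+b_n-A_nx^*$. Except in one example, all sequences are deterministic.

Fix a *rate sequence* $\{\rho_n\}$, meaning a positive nonincreasing sequence tending to zero. For (2) on a Hilbert space, Chong, Wang, and Kulkarni [1, Th. 2] characterize $x_n-x^*=o(\rho_n)$ by the Kushner–Clark condition on the noise divided by $\rho_n$. (Their statement uses $e_n$ where $w_n$ is needed; see Section IV-A.) Their basic assumption is that the $A_n$ average to an operator $A$ with $\lambda=\inf\operatorname{Re}\sigma(A)>0$. They make five more:

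- B2) weighted averages of $\|A_n\|$ are bounded;
- G1) $b_n-b=o(\rho_n)$, where $b=Ax^*$;
- G2) $(\rho_n-\rho_{n+1})/(a_n\rho_n)$ has a limit $c$;
- G3) $\rho_{n+1}/\rho_n$ and its reciprocal have bounded variation;
- B3) $c<\lambda$.

They leave the nonlinear case open.

Our main result (Theorem 2) keeps the basic assumption and replaces the other five by two conditions that are necessary as well as sufficient. Take, for instance, $a_n=1/n$ on a Hilbert space. The equivalence

$$x_n-x^*=o(\rho_n)\iff \frac1n\sum_{k=1}^n \frac{w_k}{\rho_k}\to0$$

is then valid for all $x_1$ and $\{e_n\}$ if and only if

$$\sup_n\sup_{\|u\|=1}\frac1n\sum_{k=1}^n\|A_k^*u\|<\infty
\quad\text{and}\quad
\sup_{n\le m}\frac{n^c\rho_n}{m^c\rho_m}<\infty\ \text{ for some }c<\lambda .$$

In B2), the supremum over $u$ stands inside the sum. Moving it outside allows $\|A_n\|$ to grow like $\sqrt n$. That the weaker condition suffices is a geometric property of the space: it does so precisely when $X$ has finite cotype (Theorems 2 and 3). For convergent iterates, Theorem 2 also answers the nonlinear question of [1, Sec. V], without requiring differentiability at $x^*$. Theorem 4 treats zeros at which the derivative vanishes.

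The deterministic approach goes back to Kushner and Clark [2]. Convergence without a rate is characterized in [3], [4], and Walk and Zsidó [5] treat linear problems in Banach spaces with bounded averages of $\|A_n\|$. Tadić [6] and Kouritzin and Sadeghi [7] transfer rates from the coefficients of (2) to its iterates. The latter paper already uses $w_n$ and has a partial converse, for positive semidefinite matrices, power step sizes, and power rates. Chen gives sufficient noise conditions for nonlinear algorithms at regular zeros [8] and degenerate zeros [9]. Liu, Xie, and Zhang [10] give almost sure rates for contractive algorithms with Markov noise.

There are related results for differential equations. Appleby and Lawless [11] characterize weighted bounds for forced autonomous linear equations by interval averages of the forcing. Appleby and Patterson [12] characterize the perturbations that preserve the unforced decay rate of a degenerate scalar equation. The appearance of a Bohl exponent as a threshold follows the classical Bohl–Perron principle [13], and our proof of its necessity is a gliding hump argument of that kind. Continuous dependence on operator coefficients is known under bounds on their variation; see, e.g., [14]. To our knowledge, the exact criterion in Theorem 2, its equivalence with finite cotype, and Theorem 4 are new.

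## II. Background: A Tracking Theorem

The main result rests on a comparison of (1) with a differential equation. Throughout, we assume:

A1) $a_n>0$, $a_n\to0$, and $\sum_n a_n=\infty$.

We write $y_n=x_n-x^*$ and call $\{y_n\}$ a *trajectory*. Every sequence in $X$ is the trajectory of exactly one choice of $x_1$ and $\{e_n\}$. A trajectory is *free* on a set of indices if $w_k=0$ there.

### A. Noise Conditions

Put $t_n=a_1+\dots+a_{n-1}$ and

$$m(n,T)=\max\{m\ge n: t_m-t_n\le T\},\qquad J(n,T)=\{n,\dots,m(n,T)-1\}.$$

We call $J(n,T)$ a *window*. By A1), $t_{m(n,T)}-t_n\to T$. For a sequence $v=\{v_n\}$ in a normed space, let

$$N_T(v)=\limsup_{n\to\infty}\ \max_{n\le m\le m(n,T)}\Big\|\sum_{k=n}^{m-1}a_kv_k\Big\|,\qquad N(v)=N_1(v).$$

A late window of length $T$ is covered by $\lfloor T/S\rfloor+1$ consecutive windows of length $S$. Hence

$$N_T(v)\le(\lfloor T/S\rfloor+1)N_S(v). \tag{3}$$

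*Definition 1:* The sequence $v$ is *small* if $N(v)=0$.

This is the Kushner–Clark condition. On a Hilbert space, it is equivalent to each of the other four noise conditions of [1]; see [3], [4].

Let $W(n,m)=\max_{n\le p\le m}\|\sum_{k=n}^{p-1}a_kw_k\|$. For any rate sequence, summation by parts gives

$$W(n,m)\le\rho_n\max_{n\le p\le m}\Big\|\sum_{k=n}^{p-1}a_k\frac{w_k}{\rho_k}\Big\|. \tag{4}$$

### B. Conditions on the Algorithm

Call $H\colon X\to X$ *homogeneous* if $H(su)=sH(u)$ for $s\ge0$, and put $\|H\|=\sup_{\|u\|\le1}\|H(u)\|$.

F1) $F_n(x^*+u)=F_n(x^*)+H_n(u)+R_n(u)$, where $H_n$ is Lipschitz and homogeneous. The numbers $\theta_n(r)=\sup_{0<\|u\|\le r}\|R_n(u)\|/\|u\|$ satisfy $N(\theta(r))\to0$ as $r\to0$.

F2) $\{H_n-h\}$ is small, for some Lipschitz homogeneous $h$.

Under F1), the algorithm reads

$$y_{n+1}=y_n-a_nH_n(y_n)-a_nR_n(y_n)+a_nw_n. \tag{5}$$

Let $L$ be the Lipschitz constant of $h$, and let $\phi_t$ be the flow of $\dot u=-h(u)$. Each $\phi_t$ is homogeneous. The function $t\mapsto\|\phi_t\|$ is continuous and submultiplicative, and lies between $e^{-Lt}$ and $e^{Lt}$. We may therefore define

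$$\lambda=\lim_{T\to\infty}\frac{-\log\|\phi_T\|}{T}=\sup_{T>0}\frac{-\log\|\phi_T\|}{T}. \tag{6}$$

F3) $\lambda>0$.

For (2), take $H_n=A_n$, $R_n=0$, and $h=A$. The spectral radius formula gives $\lambda=\inf\operatorname{Re}\sigma(A)$, so F1)–F3) reduce to the basic assumption of [1]. If instead $F_n=f$ and $f$ is differentiable at $x^*$, then F1) and F2) hold with $H_n=h=f'(x^*)$.

*Definition 2:* The *semivariation* on a finite index set $J$ is

$$V(J)=\sup\Big\{\Big\|\sum_{k\in J}a_k\big(H_k(u_k)-H_k(v_k)\big)\Big\|:\ \|u_k-v_k\|\le1\text{ for all }k\Big\}.$$

The set function $V$ is monotone and subadditive. For linear $H_k=A_k$, it is the classical semivariation $\sup_{\|u_k\|\le1}\|\sum_Ja_kA_ku_k\|$. On a Hilbert space, this equals $\sup_{\|u\|=1}\sum_Ja_k\|A_k^*u\|$. We distinguish two conditions:

V) $\limsup_nV(J(n,1))<\infty$.

V+) $\limsup_n\sum_{k\in J(n,1)}a_k\operatorname{Lip}(H_k)<\infty$.

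Condition V+) implies V), and the two agree in finite dimension.

The space $X$ has *finite cotype* if there are finite $q$ and $C_q$ such that

$$\Big(\sum_i\|z_i\|^q\Big)^{1/q}\le C_q\,E\Big\|\sum_i\varepsilon_iz_i\Big\| \tag{7}$$

for all finite families $z_i\in X$, where the $\varepsilon_i$ are independent fair signs. Hilbert spaces and the spaces $L^s$, $1\le s<\infty$, have finite cotype, while $c_0$ and $\ell_\infty$ do not [15].

### C. Tracking Theorem

*Theorem 1:* Assume A1), F1), and F2). Suppose that V) holds and $X$ has finite cotype, or that V+) holds. For each $T>0$ there is a constant $C_T$ with the following property. For each $\epsilon\in(0,1]$ there are $n_0$ and $r>0$ such that every trajectory satisfies

$$\|y_m-\phi_{t_m-t_n}(y_n)\|\le\epsilon\|y_n\|+C_TW(n,m) \tag{8}$$

whenever $n_0\le n\le m\le m(n,T)$ and $\|y_n\|+W(n,m)\le r$. If all $R_n$ vanish, one may take $r=\infty$.

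Under V), the total variation of the drift on a window need not be bounded, so the usual summation by parts is unavailable. We instead use (7), in the manner of Orlicz's theorem on unconditionally convergent series [15], to bound the number of appreciable moves of the drift. The resulting greedy partition is a familiar device from the theory of paths of finite $q$-variation.

*Proof:* Choose $M$ such that $V(J(n,T))\le M$ for large $n$. Under V+), let $M$ also bound $\sum_{J(n,T)}a_k\operatorname{Lip}(H_k)$. Put $M'=M+LT$ and $D_k=H_k-h$. Let $\eta_n$ be the maximum of $\|\sum_{k\in J}a_kD_k\|$ over subintervals $J$ of $J(n,T)$. By F2) and (3), $\eta_n\to0$.

Let $\delta,r'>0$, to be chosen below. The case $m=n$ is trivial, so let $m>n$, and suppose first that $Y=\max_{n\le k<m}\|y_k\|\le r'$. Write $W=W(n,m)$ and $\Theta=\sum_{J(n,T)}a_k\theta_k(r')$. For $n\le p\le m$, (5) gives $y_p=y_n-g_p+Q_p$, where

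$$g_p=\sum_{k=n}^{p-1}a_kH_k(y_k),\qquad \|Q_p\|\le W+\Theta Y.$$

Set $p_0=n$. Let $p_{i+1}$ be the first $p\in(p_i,m]$ with $\|g_p-g_{p_i}\|>\delta Y$, or $m$ if there is none. Stop when $p_s=m$. The first $s-1$ increments $g_{p_{i+1}}-g_{p_i}$ have norm greater than $\delta Y$.

Every signed sum of these increments has norm at most $MY$. Indeed, $\pm H_k(y_k)$ equals $H_k(y_k)-H_k(0)$ or $H_k(0)-H_k(y_k)$, so Definition 2 and homogeneity apply. Thus (7) gives $s\le1+(C_qM/\delta)^q$. Under V+), we have $s\le1+M/\delta$ directly. (If $Y=0$, then $s=1$.) In either case $s\le s(\delta)$, a bound independent of $n$ and of the trajectory.

Let $\bar y_k=y_{p_i}$ for $p_i\le k<p_{i+1}$. Then $\|\bar y_k\|\le Y$ and $\|y_k-\bar y_k\|\le\delta Y+2(W+\Theta Y)$. For $p\le m$,

$$\begin{aligned}
\Big\|\sum_{k=n}^{p-1}a_kD_k(y_k)\Big\|
&\le\Big\|\sum_{k=n}^{p-1}a_k\big(D_k(y_k)-D_k(\bar y_k)\big)\Big\|+\Big\|\sum_{k=n}^{p-1}a_kD_k(\bar y_k)\Big\|\\
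&\le M'\big(\delta Y+2W+2\Theta Y\big)+s(\delta)\eta_nY .
\end{aligned}$$

Consequently,

$$y_p=y_n-\sum_{k=n}^{p-1}a_kh(y_k)+E_p,\qquad \|E_p\|\le(1+2M')W+\beta Y,$$

where $\beta=M'\delta+s(\delta)\eta_n+(1+2M')\Theta$.

The points $\xi_p=\phi_{t_p-t_n}(y_n)$ satisfy the same relation with an error of norm at most $\beta'\|y_n\|$, where $\beta'=L^2Te^{LT}\sup_{k\ge n}a_k$. Let $\Delta=\max_{n\le p\le m}\|y_p-\xi_p\|$. The discrete Gronwall inequality yields

$$\Delta\le e^{LT}\big((1+2M')W+\beta Y+\beta'\|y_n\|\big).$$

Also, $Y\le\Delta+e^{LT}\|y_n\|$. Choose $\delta$, then $r'$, then $n_0$, so that for $n\ge n_0$

$$e^{LT}\beta\le\tfrac12,\qquad 2e^{LT}(\beta e^{LT}+\beta')\le\epsilon .$$

This proves (8), with $C_T=2e^{LT}(1+2M')$, when $Y\le r'$.

Now put $r=r'/(e^{LT}+1+C_T)$. If $\|y_n\|+W(n,m)\le r$, induction using (8) shows that $\|y_k\|\le r'$ for $n\le k\le m$, so the argument applies. If all $R_n$ vanish, then $\Theta=0$ and no restriction on $Y$ is needed. ■

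## III. Convergence Rates

### A. Main Result

Let $\{\rho_n\}$ be a rate sequence.

*Definition 3:* The *noise criterion holds* if, for every $x_1$ and $\{e_n\}$,

$$x_n-x^*=o(\rho_n)\iff x_n\to x^*\text{ and }\{w_n/\rho_n\}\text{ is small}.$$

The clause $x_n\to x^*$ is present because F1) is a local assumption. We shall see that it can be deleted for (2).

Put $\ell(T)=\limsup_n\log(\rho_n/\rho_{m(n,T)})$. This is $N_T$ of the sequence $a_n^{-1}\log(\rho_n/\rho_{n+1})$. By (3), we may define

$$c(\rho)=\lim_{T\to\infty}\frac{\ell(T)}T=\inf_{T>0}\frac{\ell(T)}T\in[0,\infty]. \tag{9}$$

This is the Bohl exponent of $\{1/\rho_n\}$ on the time scale $t_n$. Our only condition on the rate is:

G) $c(\rho)<\lambda$.

Equivalently, there are $c<\lambda$ and $C$ with $\rho_n/\rho_m\le Ce^{c(t_m-t_n)}$ for all $n\le m$.

*Theorem 2:* Let $X$ have finite cotype, and assume A1) and F1)–F3).

1) If the $H_n$ are linear, the noise criterion holds if and only if V) and G) hold.

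2) For general $H_n$ satisfying V), the noise criterion holds if and only if G) holds.

3) Under V) and G), there is a constant $C$ such that every trajectory with $x_n\to x^*$ satisfies

$$C^{-1}N(w/\rho)\le\limsup_{n\to\infty}\frac{\|x_n-x^*\|}{\rho_n}\le C\,N(w/\rho). \tag{10}$$

If all $R_n$ vanish, as in (2), then (10) holds for every trajectory.

With V+) in place of V), parts 2) and 3) hold in any Banach space.

For sufficiency, Theorem 1 shows that $y_n/\rho_n$ contracts over a sufficiently long window. No comparison of $\rho_{n+1}$ with $\rho_n$ is involved. For the necessity of G), we use the following lemma, in which an arbitrarily weak noise pushes the error up to $\rho_n$.

*Lemma 1:* Assume the hypotheses of Theorem 1 and $c(\rho)\ge\lambda$. For each $\delta\in(0,1)$, there are a unit vector $u$ and arbitrarily large $n$ with the following property. If $y_n=\delta\rho_nu$ and $w_k=\delta y_k$ for $k\ge n$, then for some $p>n$,

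$$\|y_k\|<\rho_k\quad(n\le k<p),\qquad \rho_p\le\|y_p\|\le2\rho_n .$$

*Proof:* Choose $T$ with $\delta e^{\delta T}\ge8$, and a unit vector $u$ with $\|\phi_T(u)\|\ge\frac12\|\phi_T\|$. Write $m=m(n,T)$. By (6) and (9), $\ell(T)\ge\lambda T\ge-\log\|\phi_T\|$. Hence $2\rho_n\|\phi_T\|\ge\rho_m$ for infinitely many $n$.

The trajectory in question is free for the algorithm with $H_k-\delta I$ in place of $H_k$. That algorithm satisfies the hypotheses of Theorem 1, and by homogeneity its flow is $e^{\delta t}\phi_t$. Therefore $y_m/(\delta\rho_n)\to e^{\delta T}\phi_T(u)$ as $n\to\infty$. For infinitely many $n$, it follows that

$$\|y_m\|\ge\tfrac14\delta e^{\delta T}\rho_n\|\phi_T\|\ge\rho_m .$$

Let $p$ be the first index after $n$ with $\|y_p\|\ge\rho_p$.

Fix $r$ with $N(\theta(r))<1/2$. Since $a_k\|H_k\|\to0$ by F2), we have $a_k(\delta+\|H_k\|+\theta_k(r))\le1$ for large $k$. For $n$ so large that also $\rho_n\le r$, (5) gives $\|y_p\|\le2\|y_{p-1}\|\le2\rho_n$. ■

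*Proof of Theorem 2:* Put $z_k=y_k/\rho_k$ and $d_k=1-\rho_{k+1}/\rho_k$, so that $0\le d_k\le\log(\rho_k/\rho_{k+1})$. Dividing (5) by $\rho_k$ and summing, we obtain

$$\sum_{k=n}^{m-1}a_k\frac{w_k}{\rho_k}=z_m-z_n-\sum_{k=n}^{m-1}d_kz_{k+1}+\sum_{k=n}^{m-1}a_kH_k(z_k)+\sum_{k=n}^{m-1}a_k\frac{R_k(y_k)}{\rho_k}. \tag{11}$$

If $\{z_k\}$ is bounded, then $y_k\to0$. In that case F1) shows that the last sum tends to zero as $n\to\infty$, uniformly in $m\le m(n,1)$.

*Lower bound in (10).* We may assume that $Z=\limsup\|z_k\|$ is finite. By G) and (3), $\ell(1)<\infty$. Then (11) gives

$$N(w/\rho)\le\Big(2+\ell(1)+\limsup_nV(J(n,1))\Big)Z .$$

*Upper bound in (10).* By G), (6), and (9), there is a $T$ with $e^{\ell(T)}\|\phi_T\|<1$. Choose $B>e^{\ell(T)}$ and $\epsilon>0$ such that $\kappa=B(\|\phi_T\|+2\epsilon)<1$. We may assume $N(w/\rho)<\infty$. Fix $\nu>N_T(w/\rho)$.

For large $n$ and $n\le m\le m(n,T)$, we have $\rho_n\le B\rho_m$ and, by (4), $W(n,m)\le\nu\rho_n$. Theorem 1 applies for large $n$, because either $y_n\to0$ or $r=\infty$. It gives

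$$\|z_m\|\le B\big(\|\phi_{t_m-t_n}\|+\epsilon\big)\|z_n\|+BC_T\nu . \tag{12}$$

For $m=m(n,T)$ and $n$ large, the coefficient of $\|z_n\|$ is at most $\kappa$. Along $n_{j+1}=m(n_j,T)$, with $n_1$ large, we thus get

$$\limsup_j\|z_{n_j}\|\le\frac{BC_T\nu}{1-\kappa}.$$

At intermediate indices, (12) applies with a coefficient of at most $B(e^{LT}+1)$. Letting $\nu\downarrow N_T(w/\rho)$ and using (3) completes part 3). The "if" assertions of 1) and 2) follow.

*Necessity of G), given V).* Suppose that the noise criterion holds but $c(\rho)\ge\lambda$. By F3), there is a $T$ with $\|\phi_T\|<1/4$. Apply Theorem 1 with $\epsilon=1/4$. A trajectory that is free from a sufficiently late index $p$ onward, with $\|y_p\|$ sufficiently small, is at least halved in norm over each successive window. It therefore stays within $K\|y_p\|$ of zero, where $K=e^{LT}+1$, and tends to zero. By the noise criterion, it is $o(\rho_k)$.

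Let $\delta_j=2^{-j}$. Starting with the zero trajectory, we make successive modifications. Before stage $j$, the current trajectory is eventually free and is $o(\rho_k)$. Take $u_j,n_j,p_j$ from Lemma 1 with $\delta=\delta_j$. Choose $n_j>p_{j-1}$ (with $p_0=1$) so large that the current trajectory has norm at most $\delta_j\rho_{n_j}$ at $n_j$, and that the preceding paragraph applies to starting indices $p\ge n_j$ and starting points of norm at most $2\rho_{n_j}$.

Change $w_{n_j-1}$ so that $y_{n_j}=\delta_j\rho_{n_j}u_j$. This impulse satisfies

$$a_{n_j-1}\|w_{n_j-1}\|/\rho_{n_j-1}\le2\delta_j .$$

Use $w_k=\delta_jy_k$ for $n_j\le k<p_j$, so that $\|w_k\|/\rho_k\le\delta_j$ there. Let the trajectory be free from $p_j$ onward. It is again $o(\rho_k)$, so the construction continues.

For the limiting trajectory, $w/\rho$ is the sum of a sequence tending to zero and a sequence $v$ with $\sum a_k\|v_k\|<\infty$. Hence $w/\rho$ is small. Also, $\|y_k\|\le2K\rho_{n_j}$ for $n_j\le k<n_{j+1}$, so $y_k\to0$. But $\|y_{p_j}\|\ge\rho_{p_j}$ for all $j$, which contradicts the criterion. This proves 2).

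*Necessity of V) for linear $H_k=A_k$.* Suppose that the noise criterion holds. Every sequence is a trajectory. Hence, for every $z_k\to0$, the right side of (11) with $m=m(n,1)$ tends to zero.

We first show that $\sum_{J(n,1)}d_k$ is bounded. Otherwise there are windows $J_j=J(n_j,1)$, with $m_j=m(n_j,1)<n_{j+1}$, such that $S_j=\sum_{J_j}d_k\to\infty$. Fix a unit vector $u$. Let $z_k=u/S_j$ for $n_j\le k\le m_j$, and $z_k=0$ elsewhere. By F2), the operators $\sum_{J_j}a_kA_k$ are uniformly bounded. So (11), taken over $J_j$, tends to $-u$, a contradiction.

Now suppose that $V_j=V(J_j)\to\infty$ along windows separated in the same way. Choose $\|u_k\|\le1$ with $\|\sum_{J_j}a_kA_ku_k\|\ge V_j/2$. Let $z_k=u_k/V_j$ on $J_j$, and $z_k=0$ elsewhere. In (11), the term $\sum_{J_j} a_kA_kz_k$ has norm at least $1/2$, while all other terms on the right tend to zero. This contradiction proves V), and 1) now follows from 2).

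Cotype was used only through Theorem 1, which gives the last assertion. ■

*Remark:*

- The assumptions of [1] imply V) and G). Under G2), $\ell(T)=cT$, so B3) is G). The weighted averages in B2) are, up to a factor tending to one, a solution of $s_n-s_{n-1}+a_ns_{n-1}=a_n\|A_n\|$. Summing over a window shows that their boundedness implies V+). Assumptions G1) and G3) are not needed.
- By (10), under the same hypotheses, $x_n-x^*=O(\rho_n)$ if and only if $N(w/\rho)<\infty$.
- Let $F_n=f$, where $f(x^*)=0$ and $f$ is differentiable at $x^*$ with $\lambda=\inf\operatorname{Re}\sigma(f'(x^*))>0$. Then V+) is automatic. So, in any Banach space, the noise criterion holds exactly when $c(\rho)<\lambda$. This is the setting of [1, Sec. V].

### B. The Role of Cotype

Part 1) of Theorem 2 is true in a Banach space only if the space has finite cotype.

*Theorem 3:* Suppose $X$ does not have finite cotype. Let $\{a_n\}$ satisfy A1), let $A$ be a bounded operator with $\lambda=\inf\operatorname{Re}\sigma(A)>0$, and let the rate sequence satisfy G). Then there are bounded operators $A_n$ satisfying V), with $\{A_n-A\}$ small, for which the noise criterion fails for (2).

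We use the Maurey–Pisier theorem [16], [15, Ch. 14]: if $X$ does not have finite cotype, then for every $d$ there is a linear map $U\colon\ell_\infty^d\to X$ with $\|v\|\le\|Uv\|\le2\|v\|$. It therefore suffices to amplify noise in $\ell_\infty^d$.

*Lemma 2:* For each $j\ge2$ there are integers $d,l$, operators $B_1,\dots,B_l$ on $\ell_\infty^d$, and vectors $g_1,\dots,g_l\in\ell_\infty^d$ such that:

a) the sequence $v_1=0$, $v_{k+1}=v_k+B_kv_k+g_k$ satisfies $\max_k\|v_k\|=1$ and $v_{l+1}=0$;

b) $\|\sum_{k\le p}B_k\|\le2/j$ for all $p\le l$;

c) $\|\sum_kB_ku_k\|\le8$ whenever all $\|u_k\|\le1$;

d) $\|\sum_ks_kg_k\|\le2^{1-j}$ whenever all $|s_k|\le1$.

*Proof:* Index the coordinates by the vertices of the complete $j$-ary tree of height $j$. Let $E_{\alpha\beta}$ denote the matrix units. Define a *visit* to a vertex $\alpha$ recursively.

If $\alpha$ is a leaf, the visit is a single step, with $B=0$ and with $g$ equal to $2^{-j}$ times the coordinate vector of $\alpha$. Otherwise, do the following for each child $\beta$ of $\alpha$ in turn:

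1. Take a step with $B=-(2/j)E_{\alpha\beta}$ and $g=0$.
2. Visit $\beta$.
3. Take a step with $B=(2/j)E_{\alpha\beta}$ and $g=0$.

Visit the root. Coordinate $\beta$ is zero until $\beta$ is visited, so the steps of the first kind leave $v$ unchanged. By induction, the visit to a vertex of height $i$ raises its coordinate monotonically from $0$ to $2^{i-j}$. Thus all coordinates stay in $[0,1]$, and that of the root reaches $1$.

In any partial sum of the $B_k$, each row has at most one nonzero entry, equal to $-2/j$. Over the whole visit, the absolute values of the entries used in any one row add up to at most $4$. Each leaf receives one input.

Now repeat the steps in reverse order, with $(B,g)$ replaced by $(-B,-g)$. Each step is undone, since $B^2=0$ and one of $B,g$ is zero. The partial sums of the $B_k$ retrace their earlier values, the row totals double, and each leaf receives a second input. This gives a)–d). ■

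*Proof of Theorem 3:* For each $j\ge2$, take the objects of Lemma 2, with length $l_j$, and an embedding $U_j$ as above. Extending the coordinate functionals by the Hahn–Banach theorem gives $P_j\colon X\to\ell_\infty^d$ with $\|P_j\|\le1$ and $P_jU_j=I$.

By A1), we can choose blocks $[n_j,n_j+l_j)$ of duration $t_{n_j+l_j}-t_{n_j}\le1/j$, separated by times greater than $1$. Put $\sigma_j=\rho_{n_j+l_j}$. On block $j$, after shifting the indices of Lemma 2, define

$$A_k=A-a_k^{-1}U_jB_kP_j,\qquad y_k=\sigma_jU_jv_k .$$

Elsewhere let $A_k=A$ and $y_k=0$.

A unit window meets at most one block. Hence $\{A_k-A\}$ is small by b), and $V(J(n,1))\le\|A\|+16$ by c). The noise of this trajectory vanishes off the blocks, and on block $j$,

$$a_kw_k=y_{k+1}-y_k+a_kA_ky_k=\sigma_jU_jg_k+a_kAy_k .$$

Since $\sigma_j\le\rho_k$ there, a) and d) bound every sum of $a_kw_k/\rho_k$ within the block by $2^{2-j}+2\|A\|/j$. So $w/\rho$ is small, and clearly $y_k\to0$.

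However, $\|y_k\|\ge\sigma_j$ at some index of block $j$. Moreover, $\limsup_j\rho_{n_j}/\sigma_j\le e^{\ell(1)}<\infty$. Thus $y_k\ne o(\rho_k)$. ■

### C. Degenerate Zeros

Now let $X$ be any Banach space, and let $F_n=f$ with $f(x^*)=0$, so that $w_n=e_n$. In place of F1)–F3), we assume the following for some $\gamma>0$.

D1) $f(x^*+u)=h(u)+o(\|u\|^{1+\gamma})$ as $u\to0$, where $h$ is Lipschitz on bounded sets and $h(su)=s^{1+\gamma}h(u)$ for $s\ge0$.

D2) For $\|u\|\le1$, the solutions $\phi_t(u)$ of $\dot u=-h(u)$ exist for all $t\ge0$, are bounded in norm by a constant $K_0$, and tend to zero uniformly in $u$.

The relaxation time at distance $\rho$ from $x^*$ is now of order $\rho^{-\gamma}$. We lengthen the windows accordingly, in both the noise condition and the rate condition.

ND) $\displaystyle\lim_{n\to\infty}\sup\Big\{\Big\|\sum_{k=n}^{m-1}a_k\frac{e_k}{\rho_k}\Big\|:\ m\ge n,\ \sum_{k=n}^{m-1}a_k\rho_k^\gamma\le1\Big\}=0.$

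GD) For every $K>0$, $\ B(K)=\sup\{\rho_n/\rho_m:\ n\le m,\ (t_m-t_n)\rho_m^\gamma\le K\}<\infty$.

Condition ND) says that $\{e_n/\rho_n^{1+\gamma}\}$ is small with respect to the step sizes $\hat a_n=a_n\rho_n^\gamma$.

*Theorem 4:* Assume A1), D1), and D2), and let $\{\rho_n\}$ be a rate sequence. The equivalence

$$x_n-x^*=o(\rho_n)\iff x_n\to x^*\text{ and ND) holds} \tag{13}$$

is valid for every $x_1$ and $\{e_n\}$ if and only if GD) holds.

The proof halves the error repeatedly, on a time scale adapted to its current size. It uses a rescaled form of the standard Euler estimate.

*Lemma 3:* Assume A1), D1), and D2). Given $T>0$ and $\epsilon\in(0,1]$, there are $\eta,\sigma_0>0$ with the following property. If $0<\sigma\le\sigma_0$, $\|y_n\|\le\sigma$, $\tau=\sigma^\gamma(t_m-t_n)\in[0,T]$, and $W(n,m)\le\eta\sigma$, then

$$\|y_m/\sigma-\phi_\tau(y_n/\sigma)\|\le\epsilon .$$

*Proof:* The points $u_k=y_k/\sigma$ satisfy

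$$u_{k+1}=u_k-a_k\sigma^\gamma f_\sigma(u_k)+a_ke_k/\sigma,\qquad f_\sigma(u)=\sigma^{-1-\gamma}f(x^*+\sigma u).$$

On the ball of radius $K_0+1$, let $L$ be a Lipschitz constant for $h$, and let $\omega(\sigma)=\sup\|f_\sigma-h\|$. By D1), $\omega(\sigma)\to0$ as $\sigma\to0$. As long as the preceding iterates lie in this ball, Gronwall's inequality bounds the distance from the flow by

$$e^{LT}\Big(\eta+T\omega(\sigma)+TL^2K_0\,\sigma^\gamma\sup_ka_k\Big).$$

Choose $\eta$ and $\sigma_0$ to make this at most $\epsilon$. By induction, the iterates then remain in the ball. ■

*Proof of Theorem 4:* Choose $T>1$ such that $\|\phi_t(u)\|\le1/4$ for $t\ge T-1$ and $\|u\|\le1$. Take $\eta,\sigma_0$ from Lemma 3 with $\epsilon=1/4$, and decrease $\sigma_0$ so that $\sigma_0^\gamma\sup_ka_k\le1$.

A *round at level* $\sigma\le\sigma_0$ starts at an index $n$ with $\|y_n\|\le\sigma$ and ends at $n'=m(n,T\sigma^{-\gamma})$. Thus $T-1\le\sigma^\gamma(t_{n'}-t_n)\le T$. As long as $W(n,k)\le\eta\sigma$, Lemma 3 gives

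$$\|y_k\|\le(K_0+1)\sigma\quad(n\le k\le n'),\qquad \|y_{n'}\|\le\sigma/2. \tag{14}$$

*Forward implication, given GD).* Let $z_k=y_k/\rho_k\to0$. Identity (11) holds with its last two sums replaced by $\sum a_kf(x_k)/\rho_k$. By D1), the terms of this sum are $O(\hat a_k\|z_k\|^{1+\gamma})$. If $\sum_{k=n}^{m-1}\hat a_k\le1$, then $(t_m-t_n)\rho_m^\gamma\le1$, so $\sum_{k=n}^{m-1} d_k\le\log B(1)$. Hence ND) holds.

*Reverse implication, given GD).* Taking $n=1$ in GD) shows that $t_m\rho_m^\gamma\to\infty$. So $\{\hat a_n\}$ satisfies A1), and (3) applies to these step sizes.

Assume ND) and $y_n\to0$. Fix $\delta>0$ and put $K=1+T\delta^{-\gamma}/(1-2^{-\gamma})$. For each $m$, let $n$ be the least index with $(t_m-t_n)\rho_m^\gamma\le K$. Since $\rho_n\le B(K)\rho_m$, we have $n\to\infty$ as $m\to\infty$. By minimality, $(t_m-t_n)\rho_m^\gamma\ge K-1$ for large $m$.

Moreover, $\sum_{k=n}^{m-1}\hat a_k\le KB(K)^\gamma$. By ND), (3), and (4), $W(n,m)=o(\rho_n)=o(\rho_m)$. Thus, for large $m$, every sum of $a_ke_k$ over a subinterval of $[n,m)$ has norm at most $\eta\delta\rho_m$. Also, $\|y_n\|\le\sigma_0/2$ and $\delta\rho_m\le\sigma_0$.

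Let $i\ge0$ be the largest integer with $2^i\delta\rho_m\le\sigma_0$. Then $\|y_n\|\le2^i\delta\rho_m$. By (14), we can run successive rounds from $n$ at the levels $2^i\delta\rho_m,\dots,2\delta\rho_m$. Their total duration is at most

$$T(\delta\rho_m)^{-\gamma}\sum_{s\ge1}2^{-s\gamma}\le(K-1)\rho_m^{-\gamma}\le t_m-t_n,$$

so they end by index $m$. Continue with rounds at level $\delta\rho_m$, cutting off the last one at $m$. Then (14) gives $\|y_m\|\le(K_0+1)\delta\rho_m$. Since $\delta$ was arbitrary, $y_m=o(\rho_m)$.

*Necessity of GD).* Suppose that (13) is always valid but $B(K)=\infty$ for some $K$. Then there are pairs $n\le m$ with $(t_m-t_n)\rho_m^\gamma\le K$ and $\rho_n/\rho_m$ arbitrarily large. We can also require $n\ge n_*$ for any given $n_*$. Indeed, $m\to\infty$ along such pairs, so the ratios remain unbounded when $n$ is replaced by $\max(n,n_*)$.

Fix a unit vector $u$. By uniqueness of solutions, $\mu=\min_{0\le t\le K}\|\phi_t(u)\|>0$. For a late pair $(n,m)$, consider the free trajectory from $y_n=\rho_mu$. Lemma 3, with horizon $K$, tolerance $\mu/2$, and $\sigma=\rho_m$, gives $\|y_m\|\ge\mu\rho_m/2$. By (14), this trajectory stays within $(K_0+1)\rho_m$ of zero and tends to zero. By (13), it is $o(\rho_k)$.

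Start with the zero trajectory. At stage $j$, choose a late pair with $n_j>m_{j-1}$ (where $m_0=1$) and $\rho_{m_j}\le2^{-j}\rho_{n_j}$, such that the current trajectory has norm at most $2^{-j}\rho_{n_j}$ at $n_j$. Change $e_{n_j-1}$ to make $y_{n_j}=\rho_{m_j}u$, and continue freely.

The limiting trajectory tends to zero. It has $\sum_ka_k\|e_k\|/\rho_k\le\sum_j2^{1-j}<\infty$, so ND) holds. But $\|y_{m_j}\|\ge\mu\rho_{m_j}/2$ for all $j$, contradicting (13). ■

## IV. Examples

### A. The Noise at the Target

The noise $w_n$ in Theorem 2 cannot be replaced by $e_n$, even under all the assumptions of [1]. Take $X=\mathbb R$ and

$$a_n=\frac1{n+1},\qquad \rho_n=n^{-1/2},\qquad A_n=1+\rho_n,\qquad b_n=1,\qquad e_n=0 .$$

Those assumptions hold with $A=b=x^*=1$ and $c=1/2$, and $\{e_n/\rho_n\}$ is small. Yet $w_n/\rho_n=-1$, so $x_n-x^*\ne o(\rho_n)$ by (10).

The discrepancy arises because the term $(A-A_n)x^*$ is not divided by $\rho_n$ in the proof of [1, Th. 2]. That theorem is correct as printed whenever $\{(A-A_n)x^*/\rho_n\}$ is small.

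### B. Growing Operators and Irregular Rates

*Proposition 1:* Let $\{u_n\}$ be orthonormal in a Hilbert space, and let $A$ be bounded with $\lambda=\inf\operatorname{Re}\sigma(A)>0$. Take $a_n=1/n$, $\rho_n=n^{-\beta}$ with $\beta>0$, and

$$A_n=A+n^s\langle\cdot,u_n\rangle u_n,\qquad 0<s<1 .$$

The noise criterion holds for (2) if and only if $s\le1/2$ and $\beta<\lambda$.

*Proof:* We have $\|\sum_{k=n}^{m-1}a_k(A_k-A)\|\le n^{s-1}$, so F2) holds. The semivariation of $\{a_k(A_k-A)\}$ on $J(n,1)$ is $(\sum_{J(n,1)}k^{2s-2})^{1/2}\asymp n^{s-1/2}$. It differs from $V(J(n,1))$ by at most $\|A\|$. Finally, $c(\rho)=\beta$. Apply Theorem 2. ■

Assumption B2) of [1] fails here for every $s>0$.

Condition G) also covers rates that violate G2) or G3). The rate $\rho_n=2^{-\lfloor t_n\rfloor}$ violates both and has $c(\rho)=\log2$. If $a_n=(2+\sin\log\log n)/n$ for $n\ge3$, then $\rho_n=n^{-1/2}$ violates G2) and has $c(\rho)=1/2$.

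Slowness alone does not suffice. Any rate sequence is dominated by one that is constant on long stretches and is divided by $j$ at its $j$th jump. The latter has $c(\rho)=\infty$, so the criterion fails for it.

### C. Nonsmooth Algorithms With Markov Noise

*Proposition 2:* Let $\{\xi_n\}$ be an irreducible finite Markov chain with stationary law $\pi$. In (1), let $X=\mathbb R^d$, $e_n=0$, and $F_n=F(\cdot,\xi_n)$. Suppose each $F(\cdot,\xi)$ is Lipschitz and has one-sided directional derivatives $H(\cdot,\xi)$ at $x^*$. Suppose also that $\sum_\xi\pi(\xi)F(x^*,\xi)=0$ and that $h=\sum_\xi\pi(\xi)H(\cdot,\xi)$ satisfies F3). Let $a_n=an^{-\alpha}$ with $a>0$ and $0<\alpha\le1$, and assume $2a\lambda>1$ if $\alpha=1$. Then, almost surely on $\{x_n\to x^*\}$,

$$x_n-x^*=O\big(\sqrt{a_n\log t_n}\big).$$

*Proof:* The difference quotients of $F(\cdot,\xi)$ at $x^*$ are equi-Lipschitz in the direction, so they converge uniformly on the unit sphere. Hence F1) and V+) hold.

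The sequence $\rho_n=\sqrt{a_n\log t_n}$ is a rate sequence after finitely many terms are changed. It has $c(\rho)=0$ if $\alpha<1$, and $c(\rho)=1/(2a)$ if $\alpha=1$. So G) holds.

Let $g$ be a function of $\pi$-mean zero. Solve $G-PG=g$, where $P$ is the transition matrix. Then

$$g(\xi_k)=[G(\xi_{k+1})-PG(\xi_k)]+[G(\xi_k)-G(\xi_{k+1})],$$

and the first bracket is a bounded martingale difference. Put $n_{j+1}=m(n_j,1)$ with $n_1$ large. Then $t_{n_j}\sim j$ and $\sum_{J(n_j,1)}a_k^2\le a_{n_j}$. Apply the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma to the first bracket, and summation by parts to the second. Almost surely,

$$\max_{n_j\le p\le n_{j+1}}\Big\|\sum_{k=n_j}^{p-1}a_kg(\xi_k)\Big\|=O\big(\sqrt{a_{n_j}\log j}\big)=O(\rho_{n_j}).$$

Taking for $g$ the centered indicators of the states proves F2). Now take $g=-F(x^*,\cdot)$. Since $\rho_{n_j}/\rho_{n_{j+1}}$ is bounded, another summation by parts gives $N(w/\rho)<\infty$. The result follows from (10). ■

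For smooth algorithms, this order is known from laws of the iterated logarithm [17]. Proposition 2 also covers tabular $Q$-learning with ties between optimal actions, whose homogeneous first-order part is computed in [18]. Whenever the identity minus the mean field is a $\kappa$-contraction in some norm, we have $\|u-h(u)\|\le\kappa\|u\|$, and hence $\lambda\ge1-\kappa$.

For such contractive algorithms and $1/2<\alpha<1$, [10, Th. 1] proves convergence with error $o(n^{-(\alpha-1/2)+\epsilon})$. It allows more general chains and does not assume directional differentiability. Where both results apply, Proposition 2 improves the error to $O(n^{-\alpha/2}\sqrt{\log n})$.

### D. A Cubic Zero

On a Hilbert space, $f(x)=\|x\|^2x$ satisfies D1) and D2) with $x^*=0$ and $\gamma=2$. For $\rho_n=(1+t_n)^{-\beta}$ with $\beta>0$, condition GD) holds exactly when $\beta<1/2$. In that range, let $e_n=\rho_n^3u$ with $u\ne0$. Then $e_n/\rho_n\to0$, but ND) fails, so $x_n\ne o(\rho_n)$ by Theorem 4. The longer windows in ND) are therefore essential.

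## V. Final Remarks

For linear algorithms whose operators average in norm to a stable limit, in a space of finite cotype, V) and G) are exactly the conditions under which smallness of $\{w_n/\rho_n\}$ characterizes the rate $o(\rho_n)$. The restriction on the space cannot be removed.

Three limitations remain. Our nonlinear results are local, so convergence of the iterates must be established separately. We have proved that V) is necessary only when the first-order parts $H_n$ are linear; for nonlinear $H_n$, it is a hypothesis. Finally, F2) is a standing assumption. It would be useful to know what replaces V) and G) when the $A_n$ average only in the strong operator topology.
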